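# THE BEST RATES OF CONVERGENCE AT AN ISOLATED EXTREME POINT OF THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a positive definite matrix $A$ has an unknown simple eigenvalue $\lambda_1$, separated from an interval containing the rest of the spectrum, and that the component of $b$ along its eigenvector $x_1$ is bounded away from zero. A theorem of Stewart implies that, after $k$ steps of conjugate gradients for $Az=b$, the error along $x_1$ is $O(\rho^{-k})$ times the whole error, where $\rho>1$ measures the separation. We determine how far any deterministic or randomized method using $k$ matrix-vector products can improve this, in exact arithmetic and in the worst case over matrices of all orders.

One Richardson step, which needs no further product, replaces $\rho^{-k}$ by $\rho^{-3k}$. Apart from a power of $k$, no method whose error stays within a fixed multiple of the conjugate gradient error does better. With a fixed number of additional products, the best exponent is an odd integer between successive thresholds for the permitted multiple, and it jumps by two across each threshold. If the whole error is unrestricted, the best bound on the component is $\rho^{-2k^2+O(k\log k)}$.

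## 1. Introduction

We consider the iterative solution of $Az=b$, where $A$ is a real positive definite matrix. One simple eigenvalue $\lambda_1$, with unit eigenvector $x_1$, lies outside an interval $I=[\alpha,\beta]$, $0<\alpha<\beta$, which contains all the others.

Let $\mathcal P_k$ denote the polynomials of degree at most $k$ that equal one at the origin. Started from $z_0=0$, the method of conjugate gradients [9] produces errors $e_k=z-z_k=p_k(A)z$, where $p_k\in\mathcal P_k$ minimizes $\|e_k\|_A=(e_k^TAe_k)^{1/2}$. For $\lambda\notin I$ define $w(\lambda)$ and $\rho(\lambda)$ by

$$\frac{w+w^{-1}}2=\xi(\lambda)\equiv\frac{2\lambda-\alpha-\beta}{\beta-\alpha},\qquad |w|<1,\qquad \rho(\lambda)=|w|^{-1},$$

and put $\rho_0=\rho(0)$, $\rho=\rho(\lambda_1)$. If $\|b\|=1$ and $x_1^Tb$ is bounded away from zero, then

$$\|e_k\|_A\le c\rho_0^{-k},\qquad |x_1^Te_k|\le c\rho^{-k}\|e_k\|_A. \tag{1.1}$$

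The first inequality is the usual bound for a spectrum with one outlier [1]. The second follows from Stewart's Theorem 4.1 in [13], applied to the vector $e_k$.

Later work on isolated eigenvalues has dealt mainly with their effect on the norm of the error [1,14], for which the minimax bound is attained [7]. Lower bounds for arbitrary methods likewise concern the whole solution [2,4,11] or the eigenvector itself [12]. The strongest such result that we know for randomized linear solvers, due to Dereziński, Epperly, and Meyer [4], determines the number of products to within a constant factor. We know of no earlier lower bound on a single eigencomponent of the error that applies to all methods.

Our object is to find the best bound that can replace the second inequality in (1.1) when the method may be chosen freely. If $\lambda_1$ were known, the vector $b/\lambda_1$ would have no error along $x_1$. We therefore suppose only that $\lambda_1$ is known to lie in an interval separated from $I$.

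The answer depends on how large the whole error is allowed to be. If it must stay below $C\|e_k\|_A$, and a fixed number of products beyond the $k$-th is allowed, the best factor is $\rho^{-(2m+1)k}$, up to a power of $k$. Here $m$ is an integer determined by the position of $C$ among certain Chebyshev minima; we exclude the minima themselves and values of $C$ below the least of them. If the whole error is unrestricted, or if a small fixed fraction of its rate of convergence is given up, the exponent becomes quadratic in the number of products. We shall find its leading coefficient in both cases.

The reason for these rates is as follows. After $N$ products a Ritz value locates $\lambda_1$ to within about $\rho^{-2N}$. A polynomial of degree about $N$ grows by a factor $\rho^N$ between $I$ and $\lambda_1$, and each zero placed at the Ritz value multiplies its value at $\lambda_1$ by $\rho^{-2N}$. One zero gives Stewart's factor $\rho^{-N}$, two give $\rho^{-3N}$, and so on. Every such zero has a price on $I$.

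Ritz values have been used as reciprocal step lengths before [6]. Repeated roots near an outlier occur in the analysis of rounding errors [8] and in the stabilization of polynomial preconditioners [5]. The main work here is to show that no other device helps. For this we need a lower bound that loses not even one product, since one product can change the exponent.

Section 2 constructs the methods. Section 3 constructs problems that no method can distinguish, and Section 4 combines the two.

Throughout we fix $I$, a compact interval $J\subset(0,\infty)$ of positive length disjoint from $I$, and numbers $\sigma,\delta\in(0,1)$. A problem of the above kind, of any order, is *admissible* if

$$\lambda_1\in J,\qquad \|b\|=1,\qquad |x_1^Tb|\ge\sigma .$$

A *method with $N$ products* receives $b$, multiplies $N$ adaptively chosen real vectors by $A$, and returns any vector $\tilde z$. It may be randomized, and it may know $I$, $J$, and $\sigma$. Its error is $e=z-\tilde z$. We take $N\ge2$. The letter $c$ denotes positive constants, not always the same, that depend only on $I,J,\sigma,\delta$.

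We write $\|f\|_I=\max_I|f|$ and $\|f\|_\mu^2=\int f^2\lambda^{-1}d\mu$. Thus $\|f(A)z\|_A=\|f\|_\mu$ when $\mu$ is the spectral measure of $b$. Let $T_j=(w^j+w^{-j})/2$ be the Chebyshev polynomial for $I$. For complex $\lambda\notin I$ and $\deg f\le j$ we have the classical inequalities

$$|f(\lambda)|\le\rho(\lambda)^j\|f\|_I,\qquad |T_j(\lambda)|\ge\tfrac12\bigl(1-\rho(\lambda)^{-2}\bigr)\rho(\lambda)^j. \tag{1.2}$$

Finally, $\omega_j$ is the uniform probability measure on the zeros of $T_j$. The polynomials $1,\sqrt2T_1,\dots,\sqrt2T_{j-1}$ are orthonormal for $\omega_j$, whence

$$\|f\|_I^2\le(2\deg f+1)\int f^2d\omega_j\qquad(\deg f<j). \tag{1.3}$$

## 2. Repeating an Accurate Ritz Value

Fix a compact neighborhood $J'$ of $J$ that meets neither $I$ nor the origin. Moving a zero within $J'$ has little effect on $I$:

$$|1-\lambda/t'|\le(1+c|t-t'|)\,|1-\lambda/t|\qquad(\lambda\in I;\ t,t'\in J'). \tag{2.1}$$

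The price of $m$ zeros at $t$ is measured by

$$M_{n,m}(t)=\min\{\|s\|_I:\ s\in\mathcal P_n,\ (\lambda-t)^m\text{ divides }s\},$$

with $M_{n,n+1}=\infty$. These numbers increase strictly with $m$, because moving one zero from $t$ slightly toward $I$ decreases $\|s\|_I$.

Let $\mu$ be the spectral measure of an admissible problem. If $\mu$ has at most $N$ atoms, conjugate gradients finds $z$ with at most $N$ products, and each method below is understood to return $z$.

Otherwise, for $j\le N$, the zeros of $p_j$ are the Ritz values. They are also the nodes of the $j$-point Gauss rule $\mu^{(j)}$ for $\mu$. Let $\theta_j$ be the extreme one on the side of $J$. By interlacing, the other nodes lie in $I$, and $\theta_j$ moves monotonically toward $\lambda_1$. The last assertion of the next lemma is Kaniel's estimate [10].

**Lemma 2.1.** *If $\deg f\le k\le j\le N$ and $f(\theta_j)=0$, then*

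$$|f(\lambda_1)|\le c\rho^{k-2j}\|f\|_\mu .$$

*In particular, $|\theta_j-\lambda_1|\le c\rho^{-2j}$.*

*Proof.* Let $T=T_{2j-1-k}$. The Gauss rule integrates $fT$ exactly, so

$$(x_1^Tb)^2f(\lambda_1)T(\lambda_1)=\int_IfT\,d\mu^{(j)}-\int_IfT\,d\mu .$$

Since $\deg f\le j$, we have $\int f^2d\mu^{(j)}\le\int f^2d\mu$. The right side is therefore at most $2(\int f^2d\mu)^{1/2}$ in modulus. Now use (1.2). For the last assertion take $f=\lambda-\theta_j$. ∎

With $N$ products we can compute $\theta=\theta_N$ and the polynomials $p_1,\dots,p_N$. We can also form the vector whose error is $p(A)z$ for any $p\in\mathcal P_{N+1}$, since it is a combination of $b,Ab,\dots,A^Nb$.

Let $N$ be so large that $\theta\in J'$. If $s=(1-\lambda/\theta)^mu$ has degree at most $n$, then $\|u\|_I\le c^m\|s\|_I$. Hence (1.2) and Lemma 2.1 give

$$|s(\lambda_1)|\le(c\rho^{-2N})^m\rho^n\|s\|_I. \tag{2.2}$$

**Theorem 2.2.** *There is a $k_0=k_0(I,J,\sigma,\delta)$ with the following property. Let $N\ge k\ge k_0$, $n=N+1-k$, and $0\le m\le n$. Then a deterministic method with $N$ products satisfies, on every admissible problem,*

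$$\|e\|_A\le C\|e_k\|_A,\qquad |x_1^Te|\le c^{m+1}C\rho^{-(2m+1)N}\|e_k\|_A,$$

*where $C=(1+\delta)M_{n,m}(\lambda_1)$.*

*Proof.* Let $s$ attain $M_{n,m}(\theta)$, and take $e=p(A)z$, where

$$p=s\hat p,\qquad \hat p(\lambda)=p_k(\lambda)\,\frac{1-\lambda/\theta}{1-\lambda/\theta_k}.$$

Since $\theta$ lies between $\theta_k$ and $\lambda_1$, we have $|\hat p(\lambda_1)|\le|p_k(\lambda_1)|$. By (2.1) and Lemma 2.1,

$$\|\hat p\|_\mu\le(1+c\rho^{-2k})\|e_k\|_A,\qquad \|s\|_I\le(1+c\rho^{-2N})^mM_{n,m}(\lambda_1).$$

As $m\le N$, both factors tend to one as $k\to\infty$, uniformly in $N$ and $m$.

Lemma 2.1 also gives $|\hat p(\lambda_1)|\le c\rho^{k-2N}\|\hat p\|_\mu$. Multiplying this by (2.2) proves the second assertion. For large $k_0$ the first then follows from

$$\|p\|_\mu\le\|s\|_I\|\hat p\|_\mu+c|p(\lambda_1)|. \qquad ∎$$

When $m$ is a small fraction of $n$, the price of a zero can be given explicitly. Put

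$$d(t)=\left|\frac{w(0)-w(t)}{1-w(0)w(t)}\right|<1 .$$

**Lemma 2.3.** *For $t\in J'$ we have $M_{n,m}(t)\ge\rho_0^{-n}d(t)^{-m}$. There is a constant $c$ such that $M_{n,m}(t)\le3\rho_0^{-n}d(t)^{-m}$ whenever $n\ge c(m+1)$.*

*Proof.* Write $w_0=w(0)$ and $w_1=w(t)$. If $s$ competes in the minimum, then $w^ns$ is a polynomial in $w$ that is bounded by $\|s\|_I$ on the unit circle and has an $m$-fold zero at $w_1$. Schwarz's lemma gives $\rho_0^{-n}\le d^m\|s\|_I$.

For the upper bound let $j=n-m$, and set

$$G(w)=(1-w_1w)^{-2m}=\sum_{i\ge0}a_iw^i,\qquad u=\sum_{i=0}^ja_iT_{j-i}.$$

Cauchy's estimate gives $|a_i|\le c^m|w_1|^{i/2}$, and $|G|\ge4^{-m}$ on the closed unit disk. It follows that

$$|u|\le|G(w)|\bigl(1+c^{m+1}|w_1|^{j/2}\bigr)\quad(|w|=1),\qquad |2w_0^ju(0)-G(w_0)|\le c^{m+1}\rho_0^{-j}|G(w_0)| .$$

Both relative errors are below $1/5$ if $n/(m+1)$ is large enough. Now

$$|\xi-\xi(t)|=\frac{|w-w_1|\,|1-w_1w|}{2|ww_1|}.$$

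Hence $|\xi-\xi(t)|^m|u|$ is at most $\frac65|2w_1|^{-m}$ on $I$ and at least $\frac25|2w_1|^{-m}\rho_0^nd^m$ at the origin. Normalizing this polynomial proves the bound. ∎

## 3. Problems That Cannot Be Told Apart

Fix $\lambda_*\in J$, and in this section write $\rho=\rho(\lambda_*)$. We call a set of bounds on $e$ *unattainable near $\lambda_*$* if, for every method with $N$ products, there is an admissible problem with $|\lambda_1-\lambda_*|\le\rho^{-2N}$ on which they all hold with probability at most $1/2$.

Set

$$\epsilon=\frac{\delta}{100(N+1)^2},\qquad K=8(N+1).$$

Let $L$ be the least power of two exceeding $2N/\epsilon$. Put $\omega=\omega_L$, and let $Y$ be its support. Suppose given a finitely supported measure $\nu$ on $I$ with

$$\nu(I)=1-\sigma^2,\qquad \nu\ge a\omega,\qquad a>0. \tag{3.1}$$

We shall move the outlier and conceal the motion by a small change in $\nu$. Let

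$$h=aN^{-c_1}\rho^{-2N},\qquad t_i=\lambda_*\pm ih\quad(0\le i\le K),$$

the sign pointing toward the farther end of $J$. Define

$$\varphi_i=2\sum_{j=1}^{2N}\bigl(T_j(\lambda_*)-T_j(t_i)\bigr)T_j .$$

On $J$ we have $|T_j'(\lambda)|\le cj\rho(\lambda)^j$. We may therefore fix the constant $c_1$ so that all the $t_i$ lie in $J$, $Kh\le\rho^{-2N}$, and $\|\varphi_i\|_I\le\epsilon a$. By (2.1) we may also require that moving at most $N+1$ zeros among the points $t_i$ multiplies the modulus of a member of $\mathcal P_{N+1}$ by at most $1+\epsilon$ on $I$.

By orthogonality,

$$f(\lambda_*)-f(t_i)=\int f\varphi_i\,d\omega\qquad(\deg f\le2N).$$

Consequently the probability measures

$$\mu_i=\sigma^2\delta_{t_i}+\nu_i,\qquad \nu_i=\nu+\sigma^2\varphi_i\omega,$$

where $\delta_t$ is the unit mass at $t$, have the same moments through order $2N$. Moreover,

$$(1-\epsilon)\nu\le\nu_i\le(1+\epsilon)\nu,\qquad |f(t_i)-f(\lambda_*)|\le\epsilon\Bigl(\int f^2d\nu\Bigr)^{1/2}\quad(\deg f\le2N). \tag{3.2}$$

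Let $D_i$ be a diagonal matrix with two blocks. The first block contains $t_i$, followed by the support points of $\nu$. The second contains fixed distinct points $y_0,\dots,y_{2N}$ of $I$, each repeated $r$ times. Let $b_i$ consist of the square roots of the weights of $\mu_i$ in the first block and of zeros in the second. The $i$-th problem is

$$A=U^TD_iU,\qquad b=U^Tb_i,$$

where $U$ is a uniformly distributed orthogonal matrix. It is admissible for every $U$.

The next lemma reduces an arbitrary method to the choice of a polynomial. The idea of simulating an adaptive method from Gaussian block Krylov data, and of combining this with moment matching, is due to Chewi et al. [3]; see also [4]. We prove a version that accommodates a prescribed right-hand side and preserves the degree exactly.

**Lemma 3.1.** *Let a method with $N$ products be given, and let $r$ be sufficiently large. With its error $e$ on the $i$-th problem one can associate a random polynomial $P_i\in\mathcal P_{N+1}$ such that*

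1. *$|x_1^Te|=\sigma|P_i(t_i)|/t_i$;*
2. *$\|P_i\|_\nu\le(1+3\epsilon)\|e\|_A$ with probability at least $7/8$;*
3. *the laws of $P_i$ and $P_0$ differ by at most $1/8$ in total variation.*

*Proof.* We reveal $U$ as it is needed. At each stage we know orthonormal vectors $v_1,v_2,\dots$, spanning a space $V$, together with their images under $U$. Conditionally on the past, $U$ is a uniformly distributed isometry from $V^\perp$ onto $(UV)^\perp$. The space $V$ grows in two ways.

- When the method presents a query or its answer, we adjoin the normalized component $v$ of that vector in $V^\perp$, if it is nonzero. We generate $Uv$ by projecting a fresh standard Gaussian vector onto $(UV)^\perp$ and normalizing.
- When we must apply $U^T$, either to $b_i$ or to a product with $D_i$, we take the normalized component of that vector in $(UV)^\perp$, if it is nonzero, as the new $Uv$. We draw $v$ uniformly from the unit sphere of $V^\perp$, using auxiliary randomness.

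At most $N+1$ Gaussian vectors $g_1,\dots,g_{N+1}$ are used. Let $\Gamma_i$ be the Gram matrix of all the vectors $D_i^ub_i$ and $D_i^ug_j$ with $0\le u\le N$. By induction, every $Uv$ is a combination of those vectors for which $u$ does not exceed the number of products made so far. The coefficients, and the vectors $v$ themselves, are functions of $\Gamma_i$ and of the auxiliary randomness, in which we include that of the method. These functions do not depend on $i$. In particular,

$$U\tilde z=q(D_i)b_i+\sum_jq_j(D_i)g_j,$$

where $q$ and the $q_j$ are polynomials of degree at most $N$ determined in this way.

Let $\zeta_j$ be the first coordinate of $g_j$, and set

$$P_i(\lambda)=1-\lambda q(\lambda)-\sigma^{-1}\lambda\sum_j\zeta_jq_j(\lambda).$$

The first coordinate of $Ue$ is $\sigma P_i(t_i)/t_i$, which proves the first assertion.

For the second, let $W_l$ be the Gram matrix of the parts of $g_1,\dots,g_{N+1}$ that belong to $y_l$ in the second block. Then $W_l/r$ tends in probability to the identity. Put $Q^2=\sum_{j,l}q_j(y_l)^2$, so that $Q$ is a norm on the tuples $(q_j)$. With probability tending to one, the second block alone gives

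$$\|e\|_A^2\ge\alpha rQ^2/2 .$$

In the first block, $Ue$ differs from $P_i(D_i)D_i^{-1}b_i$ by a vector of energy norm at most $ZQ$. Here $Z$ is a finite random variable whose law depends on neither $r$ nor the method. Thus

$$\|P_i\|_{\nu_i}\le\Bigl(1+Z\sqrt{2/(\alpha r)}\Bigr)\|e\|_A$$

with probability tending to one. The second assertion now follows from (3.2).

For the third assertion it is enough to compare the laws of $(\Gamma_i,\zeta)$. These data are of three kinds, with $0\le u\le2N$ in each:

- the moments $b_i^TD_i^ub_i$, which do not depend on $i$;
- the Gaussian vector $X_i=(\zeta_j,\ b_i^TD_i^ug_j)_{j,u}$;
- the matrices $(g_j^TD_i^ug_{j'})_{j,j'}$.

By inverting a Vandermonde matrix, we may write the last of these as $\sum_ly_l^u(W_l+H_l)$, where the symmetric matrices $H_l$ depend only on the first block.

The $W_l$ are independent of each other and of the first block. Each has the Wishart density, proportional to $(\det W)^{(r-N-2)/2}e^{-\operatorname{tr}W/2}$. For a fixed symmetric $H$, the logarithm of the ratio of the densities at $W-H$ and at $W$ is

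$$\tfrac12(r-N-2)\log\bigl(\det(W-H)/\det W\bigr)+\tfrac12\operatorname{tr}H .$$

This tends to zero in probability, since $W/r$ tends to the identity. Hence the total variation distance between $W+H$ and $W$ tends to zero. By conditioning on the first block and using dominated convergence, we may replace all the $H_l$ by zero at a cost of $o(1)$.

It remains to compare $X_i$ with $X_0$. Each consists of $N+1$ independent copies of a centered Gaussian vector of dimension $2N+2$. For real $x$ and $\deg f\le2N$, the combination $x\zeta_j+b_i^Tf(D_i)g_j$ has variance

$$(x+\sigma f(t_i))^2+\int f^2d\nu_i .$$

This quadratic form is positive definite. By (3.2), its square root lies between $1-2\epsilon$ and $1+2\epsilon$ times the corresponding value for $i=0$.

After diagonalizing the two covariance matrices simultaneously, we are left with $2(N+1)^2$ independent pairs of normal variables. Their standard deviations are $1$ and $\varsigma$, with $|\varsigma-1|\le2\epsilon$. A comparison of densities shows that each pair is at total variation distance at most $1-\min(\varsigma,1/\varsigma)\le2\epsilon$. The total distance is therefore at most $4(N+1)^2\epsilon+o(1)<1/8$. ∎

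A successful method must thus choose a polynomial that is small at many of the points $t_i$.

**Theorem 3.2.** *Let $\nu$ satisfy (3.1). For a suitable constant $c$ the following hold.*

(a) *The bound $|x_1^Te|\le(aN^{-c}\rho^{-2N})^{N+1}$ is unattainable near $\lambda_*$.*

(b) *Let $1\le\ell\le N$ and $E>0$. Suppose that $\|P\|_\nu\ge(1+\delta/2)E$ for every $P\in\mathcal P_{N+1}$ divisible by $(\lambda-\lambda_*)^{\ell+1}$. Then the bounds*

$$\|e\|_A\le E,\qquad |x_1^Te|\le E\rho^N(aN^{-c}\rho^{-2N})^\ell$$

*are unattainable near $\lambda_*$.*

*In both cases the problem on which the method fails has one of the $\mu_i$ as its spectral measure.*

*Proof.* We begin with (b). Put $\Delta=\epsilon E\rho^N(h/c_2)^\ell$, where $c_2$ is a large constant. Say that $P\in\mathcal P_{N+1}$ *serves* the index $i$ if

$$\|P\|_\nu\le(1+3\epsilon)E\quad\text{and}\quad|P(t_i)|\le\Delta .$$

We claim that no $P$ serves $\ell+1$ indices. Suppose that one does. Let $F$ be $\lambda T_{N-\ell}(\lambda)$ times the polynomial of degree at most $\ell$ that interpolates $P/(\lambda T_{N-\ell})$ at the corresponding points $t_i$. These points are at least $h$ apart, and $|t_iT_{N-\ell}(t_i)|\ge\rho^{N-\ell}/c$. Lagrange's formula gives

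$$\|F\|_\nu\le(c/h)^\ell\rho^{-N}\Delta\le\epsilon E$$

if $c_2$ is large enough. The polynomial $P-F$ belongs to $\mathcal P_{N+1}$ and vanishes at the $\ell+1$ points. Moving these zeros to $\lambda_*$ produces a polynomial of norm at most $(1+\epsilon)(1+4\epsilon)E<(1+\delta/2)E$, contrary to hypothesis.

It follows that some $i\in\{1,\dots,K\}$ is served by $P_0$ with probability at most $(N+1)/K=1/8$. By Lemma 3.1, it is served by $P_i$ with probability at most $1/4$. On the $i$-th problem the inequalities $\|e\|_A\le E$ and $|x_1^Te|\le\sigma\Delta/t_i$ therefore hold together with probability at most $3/8$. Since this is an average over $U$, the same is true for some fixed $U$.

For (a), say that $P$ serves $i$ if $|P(t_i)|\le(h/c_2)^{N+1}$. If $P$ served $N+2$ indices, Lagrange's formula would give $|P(0)|<1$ for large $c_2$. The rest of the argument is unchanged. ∎

## 4. The Main Results

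We can now show that both the thresholds and the exponents in Theorem 2.2 are correct.

**Theorem 4.1.** *Consider the problems with $\|b\|=1$, $|x_1^Tb|\ge\sigma$, a simple eigenvalue $\lambda_1\in J$, and all other eigenvalues in $I$. Let $e_k$ be the $k$-th conjugate gradient error. Let $N\ge k\ge2$, $n=N+1-k$, and $0\le m\le n$.*

(a) *If $k\ge k_0$, there is a deterministic method with $N$ products such that, on every problem with $(1+\delta)M_{n,m}(\lambda_1)\le C$,*

$$\|e\|_A\le C\|e_k\|_A,\qquad |x_1^Te|\le c^{m+1}\,C\rho_0^{-k}\rho(\lambda_1)^{-(2m+1)N}.$$

(b) *If $\lambda_*\in J$, $0<C<\infty$, and $(1+\delta)C\le M_{n,m+1}(\lambda_*)$, then the bounds*

$$\|e\|_A\le C\|e_k\|_A,\qquad |x_1^Te|\le\bigl[2^mN(1+C)\bigr]^{-c(m+1)}\,C\rho_0^{-k}\rho(\lambda_*)^{-(2m+1)N}$$

*are unattainable near $\lambda_*$ by methods with $N$ products, randomized or not.*

*Proof.* Part (a) follows from Theorem 2.2 and (1.1). For (b) we construct a measure that is nearly concentrated on $k-1$ points. A competitor of conjugate gradients must then spend $k-1$ of its zeros near those points.

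Let $S$ be the set of $s\in\mathcal P_n$ divisible by $(\lambda-\lambda_*)^{m+1}$. Bernstein's inequality for trigonometric polynomials gives

$$\max_Y|s|\ge\Bigl(1-\frac{n\pi}{2L}\Bigr)\|s\|_I\ge(1-\epsilon)\|s\|_I .$$

The integral $\int s^2d\chi$ is convex in $s$ and linear in $\chi$, and the probability measures $\chi$ on $Y$ form a compact simplex. By the minimax theorem (compare [7]), there is such a $\chi$ with

$$\Bigl(\int s^2d\chi\Bigr)^{1/2}\ge(1-\epsilon)(1+\delta)C\qquad(s\in S). \tag{4.1}$$

If $m=n$, then $S$ is empty and any $\chi$ will do.

Write $T=T_{k-1}$. Its values on $Y$ are $\cos\bigl(\frac\pi2(k-1)(2j-1)/L\bigr)$. Since $L$ is a power of two larger than $k-1$, the fraction $(k-1)(2j-1)/L$ is never an integer. Hence $|T|\ge\sin(\pi/2L)\ge1/L$ on $Y$.

With a large constant $c_3$, put

$$\eta=\frac{\epsilon}{c_3^{m+1}LN(1+C)},\qquad \tilde\nu=\omega_{k-1}+\eta^2T^{-2}(\chi+\epsilon\omega).$$

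We claim that every polynomial $Q$ of degree at most $N$ that is divisible by $(\lambda-\lambda_*)^{m+1}$ and has $Q(0)=T(0)$ satisfies

$$\Bigl(\int Q^2d\tilde\nu\Bigr)^{1/2}\ge(1+3\delta/4)\,C\eta. \tag{4.2}$$

Suppose not, and write $Q=Ts+R$ with $\deg s\le n$ and $\deg R\le k-2$. At the zeros of $T$ we have $R=Q$, so (1.3) gives $\|R\|_I\le4NC\eta$.

The function $G=R/T$ is bounded by $L\|R\|_I$ on $Y$. By (1.2), it is bounded by $c\|R\|_I$ at the origin and on a disk of fixed radius about $\lambda_*$. Let $G_m$ be its Taylor polynomial of degree $m$ at $\lambda_*$. Cauchy's estimates give $|G_m|\le c^{m+1}\|R\|_I$ on $[0,\beta]$.

Since $s+G=Q/T$ vanishes to order $m+1$ at $\lambda_*$, so does the polynomial $\tilde s=s+G_m$, whose degree is at most $n$. If $c_3$ is large enough, then

$$|\tilde s-Q/T|=|G_m-G|\le c^{m+1}LNC\eta\le\epsilon\min(1,C)\quad\text{on }Y\cup\{0\}.$$

Thus $\tilde s(0)\ge1-\epsilon$, and $\tilde s/\tilde s(0)\in S$. If $m=n$, this is already a contradiction. Otherwise (4.1) and the failure of (4.2) give

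$$(1-\epsilon)^2(1+\delta)C\le\Bigl(\int\tilde s^2d\chi\Bigr)^{1/2}<(1+3\delta/4+\epsilon)C,$$

which is impossible because $\epsilon\le\delta/900$. This proves (4.2).

Now define

$$d\nu=\kappa^2\lambda(1-\lambda/\lambda_*)^{-2}d\tilde\nu,$$

where $\kappa>0$ makes the total mass equal to $1-\sigma^2$. The mass of $\tilde\nu$ lies between $1$ and $3$. Hence $1/c\le\kappa\le c$, and (3.1) holds with $a=\epsilon\eta^2/c$.

Put $B=\kappa\eta/|T(0)|$. On any problem with spectral measure $\mu_i$, the minimizing property of conjugate gradients gives

$$\|e_k\|_A\le\bigl\|(1-\lambda/t_i)\,T/T(0)\bigr\|_{\nu_i}\le(1+\epsilon)^2B\le(1+3\epsilon)B .$$

Here we have moved one zero to $\lambda_*$ and used (3.2) together with $\int T^2d\tilde\nu=(1+\epsilon)\eta^2$.

On the other hand, any $P\in\mathcal P_{N+1}$ divisible by $(\lambda-\lambda_*)^{m+2}$ has the form $(1-\lambda/\lambda_*)Q/T(0)$ with $Q$ as in (4.2). Therefore $\|P\|_\nu\ge(1+3\delta/4)CB$.

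Theorem 3.2(b) now applies with $\ell=m+1$ and $E=(1+3\epsilon)CB$, and on its problems $C\|e_k\|_A\le E$. Since $E\ge C\eta\rho_0^{-k}/c$, and both $\eta$ and $a$ are at least $[2^mN(1+C)]^{-c}$, part (b) follows. ∎

Our second result concerns weaker demands on the whole error. Put

$$\gamma(t)=\frac{\log\rho_0}{\log(1/d(t))}.$$

**Theorem 4.2.** *There are constants $c$ and $\tau_0>0$ for which the following hold. In the attained bounds $\rho$ and $\gamma$ are evaluated at $\lambda_1$. In the unattainable ones they are evaluated at an arbitrary $\lambda_*\in J$.*

(a) *A deterministic method with $N$ products attains $|x_1^Te|\le c^N\rho^{-2N^2}$ on every admissible problem. The bound*

$$|x_1^Te|\le N^{-cN}\rho^{-2N^2}$$

*is unattainable near $\lambda_*$.*

(b) *Let $0<\tau\le\tau_0$, and let $N$ be sufficiently large, depending on $\tau$. A deterministic method with $N$ products attains*

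$$\|e\|_A\le\rho_0^{-(1-\tau)N},\qquad |x_1^Te|\le c^N\rho^{-2\tau\gamma N^2}$$

*on every admissible problem. With $N^{-cN}$ in place of $c^N$, these bounds are unattainable near $\lambda_*$.*

*Proof.* For the upper bound in (a), use the polynomial $(1-\lambda/\theta)^{N+1}$ and Lemma 2.1. For the lower bound, apply Theorem 3.2(a) with $\nu=(1-\sigma^2)\omega$.

For the upper bound in (b), take $e=s(A)z$, where $s$ attains $M_{N+1,m}(\theta)$ and

$$m=\lfloor\tau\gamma(\theta)N\rfloor-m_0$$

for a constant $m_0$. By Lemma 2.1, $m=\tau\gamma(\lambda_1)N+O(1)$. If $\tau_0$ is small, Lemma 2.3 gives

$$\|s\|_I\le3\,d(\theta)^{m_0}\rho_0^{-(1-\tau)N}.$$

Inequality (2.2) now gives the bound on $|x_1^Te|$. For large $N$ it also gives $|s(\lambda_1)|\le\|s\|_I$, so that $\|e\|_A\le c\|s\|_I$. A large enough $m_0$ yields the bound on $\|e\|_A$.

For the lower bound, again take $\nu=(1-\sigma^2)\omega$, and let $E=\rho_0^{-(1-\tau)N}$. If $P\in\mathcal P_{N+1}$ is divisible by $(\lambda-\lambda_*)^{\ell+1}$, then (1.3) and Lemma 2.3 give

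$$\|P\|_\nu\ge\frac{\rho_0^{-N}d(\lambda_*)^{-\ell}}{c\sqrt N}.$$

This exceeds $2E$ for some $\ell=\tau\gamma N+O(\log N)$, and $1\le\ell\le N$ when $\tau_0$ is small and $N$ is large. Theorem 3.2(b) completes the proof. ∎

To interpret Theorem 4.1, fix $N-k$ and a number $C$ strictly between $M_{n,m}(\lambda_*)$ and $M_{n,m+1}(\lambda_*)$. For $\lambda_1$ near $\lambda_*$ and small $\delta$, both parts apply. The best bound on the component is then $\rho_0^{-k}\rho^{-(2m+1)k}$, up to a power of $k$.

When $N=k$, the method with $m=1$ is simply

$$\tilde z=z_k+\theta_k^{-1}(b-Az_k). \tag{4.3}$$

It uses a residual that conjugate gradients has already computed, and it needs no knowledge of $I$ or $J$. It cubes Stewart's factor. Because $M_{1,2}=\infty$, no finite $C$ permits a higher power without a further product.

The two ends of the spectrum behave differently. When $\lambda_1>\beta$, the threshold for (4.3) is $M_{1,1}=1-\alpha/\lambda_1<1$. Indeed, once $\theta_k\ge\lambda_1/2$, the step increases no eigencomponent of the error.

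When $\lambda_1<\alpha$, the threshold is $M_{1,1}=\beta/\lambda_1-1$, which is essentially the condition number. For every fixed $C$ with $1\le C<\beta/\lambda_1-1$, the rate in (1.1) is then optimal among all methods with $k$ products that keep $\|e\|_A\le C\|e_k\|_A$. Stewart's bounds are weaker at a smallest eigenvalue than at a largest one. The thresholds show that a difference between the two cases persists for every method.

The theorems leave some points open. We have not determined the exponent when $C$ equals a threshold. If $m$ is proportional to $N$, the two parts of Theorem 4.1 need not agree in the coefficient of $N^2$. Finally, our constants depend on $I$, $J$, and $\sigma$, and the lower bounds use matrices whose order is large compared with $N$.
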